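# The Price of Confidence in Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many gradient and proximal queries are needed to minimize an average of $n$ smooth convex functions with failure probability $\delta$. For condition number $\kappa\ge n$, let $T_{\rm rand}=\sqrt{n\kappa}\log(\Delta/\varepsilon)$ and $T_{\rm det}=n\sqrt\kappa\log(\Delta/\varepsilon)$ be the classical randomized and deterministic complexities. The answer is
$$\Theta\Big(\min\big\{T_{\rm det},\ T_{\rm rand}+T_{\rm det}^{2/3}\log^{1/3}(1/\delta)\big\}\Big).$$
Under average smoothness the cube root becomes a fifth root. We also treat small condition numbers, general convex objectives and non-convex objectives. The lower bounds hold for all randomized algorithms. In each setting, one gradient algorithm, which is never wrong and is not told $\delta$, attains them for every $\delta$ at once.

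## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2,$$
through the Proximal Incremental First-order Oracle (PIFO). A query $(i,x,\gamma)$ returns $f_i(x)$, $\nabla f_i(x)$ and
$$\operatorname{prox}^\gamma_{f_i}(x)=\arg\min_z\Big\{f_i(z)+\frac1{2\gamma}\|z-x\|^2\Big\}.$$
A point $\hat x$ is $\varepsilon$-suboptimal if $f(\hat x)-f^*\le\varepsilon$. In the basic setting the $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $f(0)-f^*\le\Delta$. We write
$$\kappa=L/\mu,\qquad \ell=\log(\Delta/\varepsilon),\qquad s=\log(1/\delta).$$

Accelerated gradient descent uses $O(n\sqrt\kappa\,\ell)$ queries and never fails. Point-SAGA (Defazio, 2016) and Katyusha (Allen-Zhu, 2017) converge in expectation at the faster rate $(n+\sqrt{n\kappa})\ell$. Woodworth and Srebro (2016) showed that these rates are essentially optimal for deterministic and randomized algorithms respectively.

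Xie, Luo and Zhang (2019) gave a sharp randomized bound for linear-span PIFO algorithms with i.i.d. indices; see also Lan and Zhou (2018) and Han, Xie and Zhang (2021). They distribute the terms of a tridiagonal quadratic among the components. The running time then becomes a sum of waiting times, which they bound with constant probability.

Their construction invites a question about the large deviations of this sum. *How small can the failure probability be with a given number of queries, and how does the randomized complexity turn into the deterministic one as $\delta\to0$?*

The standard upper bounds come from Markov's inequality, which replaces $\ell$ by $\ell+s$, or from repetition, which multiplies the cost by $s$. There are also direct high-probability analyses (Fang et al., 2018; Zhu et al., 2026) and a boosting method for stochastic optimization (Davis et al., 2021). The analogous question has been studied for numerical integration (Kunsch and Rudolf, 2019). We know of no earlier result that locates the transition for finite sums.

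Table 1 gives the answer. For $\kappa\ge n$, confidence costs only a constant factor down to $\delta=(\varepsilon/\Delta)^{\sqrt{\kappa/n}}$. Beyond that point the cost grows as $s^{1/3}$, until it reaches the deterministic complexity.

| Class | $Q$ | Standard upper bound | Our upper and lower bound |
|---|---|---|---|
| $f_i$ smooth and convex, $f$ strongly convex, $\kappa\ge n$ | $\sqrt\kappa\,\ell$ | $\sqrt{n\kappa}\,(\ell+s)$ | $\sqrt nQ+(nQ)^{2/3}s^{1/3}$ |
| $f_i$ smooth and convex | $B\sqrt{L/\varepsilon}$ | $\sqrt nQs$ | $\sqrt nQ+(nQ)^{2/3}s^{1/3}$ |
| Average smooth, $f$ strongly convex, $\kappa\ge\sqrt n$ | $\sqrt\kappa\,\ell$ | $n^{3/4}\sqrt\kappa\,(\ell+s)$ | $n^{3/4}Q+(nQ)^{4/5}s^{1/5}$ |
| Average smooth, $f$ convex | $B\sqrt{L/\varepsilon}$ | $(n+n^{3/4}Q)s$ | $n+n^{3/4}Q+(nQ)^{4/5}s^{1/5}$ |
| Average smooth, non-convex | $L\Delta/\varepsilon^2$ | $\sqrt nQs$ | $\sqrt nQ+(nQ)^{2/3}s^{1/3}$ |

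*Table 1. Every entry is capped at the deterministic complexity $nQ$. Here $B$ bounds the norm of a minimizer. The ranges of $\varepsilon$ are given in the theorems. For the average smooth rates at constant $\delta$, see Allen-Zhu (2018), Zhou and Gu (2019) and Fang et al. (2018).*

One integer $k$ governs both bounds. For the lower bound, we give each term of the tridiagonal quadratic to $k$ random components. A larger $k$ makes the relevant part of the chain longer, and each term still escapes $\Omega(n)$ queries with probability $2^{-k}$. For the upper bound, we build steps of cost $O(n)$ that fail with probability $e^{-k}$ and can be checked exactly. The run is then slow only if a constant fraction of its steps fail.

Several ingredients come from earlier work:

- The splitting of the quadratic follows Xie, Luo and Zhang (2019).
- Random hidden directions and dead zones follow Woodworth and Srebro (2016), who also discuss placing a term in one component or in half of them.
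- The gradient recursion is that of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Clipping is a standard route to high-probability bounds (e.g. Gorbunov et al., 2020).
- The outer loop is that of Monteiro and Svaiter (2013). The use of its Bregman slack to avoid logarithmic losses follows Carmon et al. (2022).

## 2 A General Analysis Framework

The proofs omitted from this section are in Appendices A and B. Put
$$V(x,y)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2,\qquad D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

**Definition 2.1.** A finite sum has *type $r=1$* if every $f_i$ is convex and $L$-smooth. It has *type $r=2$* if $f$ is convex and the components are $L$-average smooth, meaning $V(x,y)\le L^2\|x-y\|^2$.

For both types, $f$ is $L$-smooth and $\sqrt V$ obeys the triangle inequality. For type 1, cocoercivity gives
$$V(x,y)\le2LD(x,y),\qquad V(x,y)\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{1}$$
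Hence both types satisfy
$$V(x,y)\le L^r\|x-y\|^r\,\|\nabla f(x)-\nabla f(y)\|^{2-r}.\tag{2}$$

**Definition 2.2.** For a class of instances, $T(\delta)$ is the least $T$ with the following property. In every dimension, some randomized algorithm always makes at most $T$ queries and, on each instance, returns an $\varepsilon$-suboptimal point with probability at least $1-\delta$.

The algorithm knows the parameters of the class. There is no span condition, and indices may be chosen adaptively. Our algorithms never use the proximal answer, and our hard instances for both types have strongly convex components. The definition of the proximal map of a non-convex component therefore plays no role.

### 2.1 Links Shared by $k$ Components

Fix integers $m\ge1$ and $1\le k\le n/6+1$. Split $\mathbb R^d$ into $m$ blocks of dimension $d'$. Fix disjoint sets $I_0,I_1\subseteq[n]$ of size $n'=\lfloor n/2\rfloor$. Independently draw

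- a uniform unit vector $u_j$ in block $j$, for $1\le j\le m$;
- a uniform $k$-subset $S_j$ of $I_{j\bmod2}$, for $0\le j\le m$.

Let $\omega(x)=\sqrt{1+\|x\|^2}$ and $\zeta>0$. Call $x$ *$j$-blind* if $|\langle u_l,x\rangle|\le\zeta\omega(x)/2$ for all $l>j$. Our instances have the form
$$f_i=g+\beta\sum_{j:\,i\in S_j}\psi_j,\qquad\text{so that}\qquad f=g+\frac{\beta k}n\sum_{j=0}^m\psi_j.\tag{3}$$
Here $g$ is not random, and the *links* $\psi_j$ satisfy two conditions:

1. The only random vectors in $\psi_j$ are $u_j$ and $u_{j+1}$, where these exist.
2. For $j\ge1$, both $\psi_j$ and $\nabla\psi_j$ vanish at every $(j-1)$-blind point.

When proximal queries are allowed, we also require each $f_i$ to remain convex after any links are deleted.

**Lemma 2.3.** Let $0\le J<m$, and run any algorithm with at most $T$ queries on the random instance (3).

1. If $T\le n(J+1)/12$, its output is $J$-blind with probability at least $2^{-k(J+1)}-o(1)$.
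2. If $k=1$ and $T\le n(J+1)/24$, this probability is at least $1/2-o(1)$.

The terms $o(1)$ tend to zero as $d'\to\infty$, uniformly over algorithms.

### 2.2 Steps That Can Be Checked

The first procedure shrinks a gradient.

**Lemma 2.4.** Let $\phi$ be a $\lambda$-strongly convex finite sum of type $r$ with constant $L$. Let $k\ge1$ and $0<\theta<1$. Given a point $x$ and a vector $v$, one can use $O(k(L/\lambda)^r\theta^{-4})$ gradient queries to find $x'$ such that, with probability at least $1-e^{-k}$,
$$\|\nabla\phi(x')\|\le\theta\|v\|+\|v-\nabla\phi(x)\|.$$

The second procedure approximates a proximal point of the whole objective. For $0<\lambda\le L$ and points $y,w$, let $p$ minimize $f+\frac\lambda2\|\cdot-y\|^2$, and set
$$R_\lambda(y,w)^2=\max\Big\{\|y-p\|^2,\ \frac{V(w,p)}{L^r\lambda^{2-r}}\Big\}.$$

**Lemma 2.5.** Given $y$, $w$, $\nabla f(w)$, $R>0$ and $k\ge1$, one can use $O(k(L/\lambda)^r)$ gradient queries to find a point $x$ with the following property. If $R\ge R_\lambda(y,w)$, then with probability at least $1-e^{-k}$,
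$$\|\nabla f(x)+\lambda(x-y)\|\le2\lambda R.\tag{4}$$

In both lemmas the query bound holds surely. An *attempt* is a call to one of these procedures that costs $O(n)$ queries, together with a constant number of full gradients. We run attempts with confidence parameter $k+3$. An attempt is *unlucky* if the hypothesis of its lemma holds but the conclusion fails.

**Lemma 2.6.** Suppose each attempt is unlucky with conditional probability at most $e^{-k-3}$. Suppose also that, at all times, the number of attempts made is at most $CM+2U$, where $C\ge2$ and $U$ counts the unlucky attempts so far. Then, with probability at least $1-e^{-kM}$, fewer than $N=\lceil2CM\rceil$ attempts are made.

*Proof.* If $N$ attempts are made, at least $N/4$ of them are unlucky. A union bound over their positions bounds the probability by $2^Ne^{-(k+3)N/4}\le e^{-kN/4}\le e^{-kM}$. ∎

## 3 Main Results

For $1\le k\le n$, define
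$$\lambda_k=L(k/n)^{1/r},\qquad \chi_k=\sqrt{\mu/\lambda_k},$$
$$M_{\rm SC}(k)=1+\frac{\ell}{\log(1+\chi_k)},\qquad M_{\rm C}(k)=1+B\sqrt{\lambda_k/\varepsilon}.$$
Both functions are increasing and satisfy $M(ak)\le\sqrt a\,M(k)$ for $a\ge1$. For the relevant function $M$, let
$$k_\delta=\min\{k\in[n]:kM(k)\ge\log(1/\delta)\},$$
with $k_\delta=n$ if there is no such $k$. All hidden constants in this section are absolute, and $0\le\delta\le1/4$.

**Theorem 3.1.** Let $r\in\{1,2\}$, $\kappa\ge2$ and $\varepsilon\le\Delta/9$. For sums of type $r$ in which $f$ is $\mu$-strongly convex and $f(0)-f^*\le\Delta$,
$$T(\delta)=\Theta\big(nM_{\rm SC}(k_\delta)\big).$$
The lower bound holds even when every $f_i$ is $\mu$-strongly convex.

**Remark 3.2.** At constant $\delta$, this recovers the rates of Xie, Luo and Zhang (2019) and, for $\kappa<n$, of Hannah et al. (2018). It places no restriction on the algorithm, but uses a much larger dimension.

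The next result removes strong convexity.

**Theorem 3.3.** Let $\varepsilon\le LB^2/36$. If $r=1$, assume also that $\varepsilon\le LB^2/(n\log^2n)$. For sums of type $r$ with a minimizer of norm at most $B$,
$$T(\delta)=\Theta\big(nM_{\rm C}(k_\delta)\big).$$

The confidence level need not be known in advance.

**Theorem 3.4.** In the setting of either theorem, there is one gradient algorithm that always returns an $\varepsilon$-suboptimal point and whose number of queries $\mathcal T$ satisfies
$$\mathbb P\big(\mathcal T>CnM(k_\delta)\big)\le\delta\qquad\text{for all }\delta\in[0,1/4].$$

The closed forms in Table 1 follow.

**Corollary 3.5.** In Theorem 3.1, assume $\kappa\ge n^{1/r}$ and put $Q=\sqrt\kappa\,\ell$. In Theorem 3.3, put $Q=B\sqrt{L/\varepsilon}$. Then
$$T(\delta)=\Theta\Big(\min\Big\{nQ,\ n+n^{1-\frac1{2r}}Q+(nQ)^{\frac{2r}{2r+1}}s^{\frac1{2r+1}}\Big\}\Big).$$

*Proof.* Let $H(k)=(k/n)^{1/(2r)}Q$. In both cases $1+H\le M\le2(1+H)$. If $k'H(k')=s$, then $k_\delta\le\min\{n,\lceil k'\rceil\}$. Since $H(\lceil k'\rceil)\le H(1)+H(k')$, the upper bound follows.

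The lower bound is clear if $k_\delta=n$. Otherwise use $M(k_\delta)\ge M(1)$ and
$$M(k_\delta)^{2r+1}\ge H(k_\delta)^{2r}M(k_\delta)=Q^{2r}k_\delta M(k_\delta)/n\ge Q^{2r}s/n.\qquad∎$$

**Remark 3.6.** Sampling with i.i.d. indices, as in Point-SAGA and the model of Xie, Luo and Zhang, is suboptimal at high confidence. Some index is missed in $T$ draws with probability at least $(1-1/n)^T\ge4^{-T/n}$. Take $f_i(x)=\mu x^2/2$ on $\mathbb R$, and add $\pm n\sqrt{2\mu\Delta}\,x$ to that component. Every point has error at least $\Delta$ for one of the signs, so $T=\Omega(ns)$. For $r=1$, $\kappa=n$ and constant $\ell$, the optimum is only $O(ns^{1/3})$.

## 4 Constructions in the Proofs of the Main Theorems

### 4.1 Lower Bound in the Strongly Convex Case

**Definition 4.1.** Fix integers $1\le k\le n/6+1$ and $J\ge0$. Put $\bar\mu=5\mu/4$, $c=\lambda_k/12$ and $\beta=cn/k$. Define $q\in(0,1)$ by
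$$(1-q)^2/q=\bar\mu/c=15\chi_k^2,$$
and choose $m\ge J+2$ with $q^{2(m-J)}\le1/4$. Let $b_j=u_j-u_{j+1}$ for $1\le j<m$, and let $b_m=\sqrt{1-q}\,u_m$. In (3), take
$$g(x)=\frac{\bar\mu}2\|x\|^2,\qquad\psi_0(x)=-(1-q)\langle u_1,x\rangle,\qquad\psi_j(x)=\frac12\big(\langle b_j,x\rangle-\zeta\omega(x)\big)_+^2\quad(j\ge1).$$

These links satisfy the two conditions of Section 2.1.

**Proposition 4.2.** For all sufficiently small $\zeta$, independently of $d'$ and of the random choices, the following hold.

1. The sum has type $r$. Every $f_i$ is $\mu$-strongly convex, even after links are deleted.
2. Every $J$-blind point satisfies $f(x)-f^*>\frac13q^{2J}(f(0)-f^*)$.

*Proof.* The constants in $O(\zeta)$ below may depend on the fixed parameters, but not on $d'$ or the random choices.

(1) We have $\|\nabla\omega\|\le1$, $\|\nabla^2\omega\|\le1/\omega$ and $(\langle b_j,x\rangle-\zeta\omega)_+\le\sqrt2\,\omega$. Differentiating $\nabla f_i$ almost everywhere along a segment gives
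$$\nabla f_i(x)-\nabla f_i(y)=\Big(\bar\mu I+\beta\sum_{j\ge1:\,i\in S_j}\theta_jb_jb_j^\top+E_i\Big)(x-y),$$
where $\theta_j\in[0,1]$ and $\|E_i\|=O(\zeta)$. This proves strong convexity.

The indices $j$ in this sum have one parity, so the vectors $b_j$ are orthogonal. Also $\|b_j\|^2\le2$. For $r=1$ we have $\beta=L/12$, and the smoothness constant is at most $5L/8+L/6+O(\zeta)<L$. For $r=2$, every vector $v$ satisfies
$$\frac1n\sum_i\Big\|\sum_{j\ge1:\,i\in S_j}\theta_jb_jb_j^\top v\Big\|^2\le\frac{2k}n\sum_j\langle b_j,v\rangle^2\le\frac{8k}n\|v\|^2.$$
The average smoothness constant is therefore at most $5L/8+\sqrt8L/12+O(\zeta)<L$.

(2) Let $F$ be the objective with $\zeta=0$. At $\bar x=\sum_jq^ju_j$, all $\langle b_j,\bar x\rangle$ are positive, and the identity $\bar\mu q=c(1-q)^2$ gives $\nabla F(\bar x)=0$. Thus
$$\Delta_0:=F(0)-F^*=\frac{cq(1-q)}2=\frac{\bar\mu q^2}{2(1-q)}.$$
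We have $f(0)=F(0)=0$. By strong convexity, $f(x)\le0$ implies $\|x\|\le2c/\mu$. On this ball $|F-f|=O(\zeta)$, so $f(0)-f^*=\Delta_0+O(\zeta)$.

The claim is immediate if $f(x)>0$. Otherwise a $J$-blind $x$ has $\langle u_j,x\rangle=O(\zeta)$ for $j>J$. Strong convexity of $F$ then gives
$$f(x)-f^*\ge\frac{\bar\mu}2\sum_{j=J+1}^mq^{2j}-O(\zeta)=\Delta_0q^{2J}\frac{1-q^{2(m-J)}}{1+q}-O(\zeta)\ge\frac38\Delta_0q^{2J}-O(\zeta).\qquad∎$$

**Theorem 4.3.** In the setting of Theorem 3.1, let $k\le n/6+1$ and $1\le M\le M_{\rm SC}(k)$. In a sufficiently large dimension:

1. Every algorithm with at most $nM/400$ queries fails on some instance with probability greater than $e^{-kM}$.
2. If $k=1$, every algorithm with at most $nM/800$ queries fails on some instance with probability greater than $1/4$.

*Proof.* Take $J=\lfloor(M-1)/32\rfloor$, so that $M/33\le J+1\le M$. From $q^{-1/2}-q^{1/2}=\sqrt{15}\chi_k$ we obtain
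$$\log(1/q)\le2\log(1+4\chi_k)\le8\log(1+\chi_k).$$
Hence $q^{2J}\ge e^{-\ell/2}\ge3\varepsilon/\Delta$.

The number $f(0)-f^*$ does not depend on the random choices. Replacing each $f_i$ by $\alpha^2f_i(\cdot/\alpha)$ makes it equal to $\Delta$, preserves $L$ and $\mu$, and only rescales the oracle. By Proposition 4.2, a $J$-blind output is then a failure. Apply Lemma 2.3, note that $2^{-k(J+1)}>e^{-kM}$, and fix an instance by averaging. ∎

*Proof of the lower bound in Theorem 3.1.* If $k_\delta=1$, use part 2 with $M=M_{\rm SC}(1)$. Otherwise put $k=\lceil k_\delta/6\rceil$. Since $k<k_\delta$, we have $e^{-kM_{\rm SC}(k)}>\delta$. Part 1 gives
$$T(\delta)>nM_{\rm SC}(k)/400\ge nM_{\rm SC}(k_\delta)/(400\sqrt6).\qquad∎$$

### 4.2 Lower Bound in the Convex Case

Take $\Delta=9\varepsilon$ and $\mu=18\varepsilon/B^2$. Then $\kappa\ge2$, and the instances above satisfy $\|x^*\|^2\le2\Delta/\mu=B^2$. Moreover,
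$$M_{\rm SC}(k)\ge1+\frac{\log9}{\chi_k}\ge\frac{M_{\rm C}(k)}2.$$
We may therefore use Theorem 4.3 with $M=\max\{1,M_{\rm C}(k)/2\}$, which is at most $M_{\rm C}(k)$. The preceding argument proves the lower bound in Theorem 3.3. ∎

### 4.3 Acceleration with Checked Steps

Fix $k\in[n]$ and put $\lambda=\lambda_k$, so that $k(L/\lambda)^r=n$. Suppose $\|x_0-x^*\|\le B$, and fix an integer $K\ge1$. Define
$$a_t=\frac t{2\lambda},\qquad A_t=\frac{t(t+1)}{4\lambda},\qquad\rho_t^2=\frac{B^2}{K\lambda A_t}.$$
Set $z_0=x_0$. For $t=1,\dots,K$, do the following.

1. Put $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$ and $\phi_t=f+\frac\lambda2\|\cdot-y_t\|^2$. Let $w_t=x_{t-1}$ if $r=1$, and $w_t=y_t$ if $r=2$.
2. Apply Lemma 2.5 to $(y_t,w_t)$ with $R=\rho_t,2\rho_t,4\rho_t,\dots$, until a full gradient confirms (4).
3. Starting from that point, repeatedly apply Lemma 2.4 to $\phi_t$, with $\theta=1/2$ and with the exact gradient as $v$. Accept a new point only if its gradient norm is at most half the previous one. Stop at a point $x_t$ with $\|\nabla\phi_t(x_t)\|\le\lambda\rho_t$.
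4. Put $z_t=z_{t-1}-a_t\nabla f(x_t)$.

The sum $\phi_t$ has type $r$ with constant at most $2L$, so each attempt costs $O(n)$ queries. One iteration may need many attempts. The next proposition shows that the average number is constant, apart from the first iteration and the unlucky attempts.

**Proposition 4.4.** The output satisfies $f(x_K)-f^*\le4\lambda B^2/K^2$. At all times, the number of attempts made is at most
$$O\big(K+\log(1+\Xi)\big)+2U,$$
where $\Xi=2(f(x_0)-f^*)/(\lambda B^2)$ for $r=1$, and $\Xi=0$ for $r=2$.

*Proof.* Write $g_t=\nabla f(x_t)$, $D_t=D(x_{t-1},x_t)$ and
$$\Phi_t=A_t(f(x_t)-f^*)+\tfrac12\|z_t-x^*\|^2.$$
Convexity and $a_t^2\le A_t/\lambda$ give
$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le-A_{t-1}D_t+A_t\langle g_t,x_t-y_t\rangle+\frac{A_t}{2\lambda}\|g_t\|^2\\&=-A_{t-1}D_t-\frac{\lambda A_t}2\|x_t-y_t\|^2+\frac{A_t}{2\lambda}\|\nabla\phi_t(x_t)\|^2.\end{aligned}$$
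The last term is at most $B^2/(2K)$. Summing over $t$,
$$\Phi_K+\sum_{t=1}^K\Big(A_{t-1}D_t+\frac{\lambda A_t}2\|x_t-y_t\|^2\Big)\le B^2.\tag{5}$$
This proves the error bound.

Let $R_t=R_\lambda(y_t,w_t)$, and let $j_t\ge0$ be the least integer with $2^{j_t}\rho_t\ge R_t$. If step 2 has $U'$ unlucky attempts, it makes at most $j_t+1+U'$ attempts and ends with $R\le2^{j_t+U'}\rho_t$. Step 3 then accepts at most $j_t+1+U'$ attempts, and all its rejected attempts are unlucky. The total number of attempts is thus at most $2\sum_t(j_t+1)+2U$.

It remains to bound the $j_t$. Let $p_t$ minimize $\phi_t$. Strong convexity gives $\|x_t-p_t\|\le\rho_t$. For $r=1$, (1) also gives
$$V(x_t,p_t)\le L\langle\nabla\phi_t(x_t),x_t-p_t\rangle\le L\lambda\rho_t^2,\qquad V(x_{t-1},x_t)\le2LD_t.$$
For $r=2$ we have $R_t=\|y_t-p_t\|$. In both cases,
$$R_t^2\le2\|x_t-y_t\|^2+4D_t/\lambda+2\rho_t^2.$$
Since $A_t\le3A_{t-1}$ for $t\ge2$, (5) implies $\sum_{t\ge2}R_t^2/\rho_t^2\le14K$. Hence $\sum_{t\ge2}j_t=O(K)$.

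For $t=1$ we have $y_1=w_1=x_0$, together with
$$\|x_0-p_1\|\le\|x_0-x^*\|,\qquad D(x_0,p_1)\le f(x_0)-f^*.\tag{6}$$
The first inequality is firm nonexpansiveness of the proximal map. The second follows from $\nabla f(p_1)=\lambda(x_0-p_1)$. Therefore $R_1^2/\rho_1^2\le K(1+\Xi)$.

These bounds on the $j_t$ also apply to an unfinished run, because it can be completed with exact proximal points for the purpose of (5). ∎

### 4.4 Upper Bounds

**Proposition 4.5.** In the setting of Theorem 3.1 or 3.3, for each $k\in[n]$ there is an algorithm with $O(nM(k))$ queries that either returns an $\varepsilon$-suboptimal point or reports failure. It reports failure with probability at most $e^{-kM(k)}$.

*Proof.* By Lemma 2.6, it suffices to give a procedure whose output is always correct and which makes at most $O(M(k))+2U$ attempts.

*Convex case.* Use Proposition 4.4 with $x_0=0$ and $K=\lceil2B\sqrt{\lambda_k/\varepsilon}\rceil$. For $r=1$ we have $\Xi\le L/\lambda_k\le n$. The extra assumption on $\varepsilon$ then gives $\log(1+\Xi)=O(M_{\rm C}(1))$.

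*Strongly convex case with $\chi_k\le4$.* Suppose the current gap is at most $\Delta'$. Use Proposition 4.4 with $B^2=2\Delta'/\mu$ and $K=\lceil4/\chi_k\rceil$. The gap becomes at most $\Delta'/2$, and $\Xi\le16$. Repeating this $\lceil\log_2(\Delta/\varepsilon)\rceil$ times takes $O(\ell/\chi_k)+2U$ attempts, and $\ell/\chi_k\le M_{\rm SC}(k)$.

*Strongly convex case with $\chi_k>4$.* Here we use $k\kappa^r\chi_k^{2r}=n$. Apply Lemma 2.5 with $\lambda=\mu$, $y=w=0$ and $R^2=2\Delta/\mu$. Its hypothesis holds by (1) and (6). Repeat until (4) is confirmed. The resulting point has $\|x\|\le3R$, so $\|\nabla f(x)\|\le5\mu R$.

Now apply Lemma 2.4 to $f$ with $\theta=\chi_k^{-1/2}$ and exact gradients. Each attempt costs $O(n+k\kappa^r\chi_k^2)=O(n)$ queries. Accept only confirmed reductions by the factor $\theta$. After $\lceil\log(25\Delta/\varepsilon)/\log\chi_k\rceil=O(M_{\rm SC}(k))$ acceptances we have $\|\nabla f(x)\|^2\le2\mu\varepsilon$, which implies $f(x)-f^*\le\varepsilon$. ∎

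*Proof of Theorem 3.4 and of the upper bounds in Theorems 3.1 and 3.3.* Run stages $j=0,1,\dots$ until a point is returned.

- If $2^jM(1)<M(n)$, run Proposition 4.5 with the largest $k$ such that $M(k)\le2^jM(1)$.
- Otherwise run deterministic accelerated gradient descent, which succeeds within $O(nM(n))$ queries.

Stages $0,\dots,j$ cost $O(n2^jM(1))$ in total. Given $\delta$, let $j$ be the first stage with $2^jM(1)\ge M(k_\delta)$. The cost through this stage is $O(nM(k_\delta))$. Either the stage is deterministic, or its parameter satisfies $k_\delta\le k<n$. In the latter case it fails with probability at most $e^{-kM(k)}\le\delta$.

This proves Theorem 3.4. Stopping the algorithm after $CnM(k_\delta)$ queries gives the upper bounds on $T(\delta)$. ∎

## 5 Conclusion and Future Work

The randomized and deterministic complexities of finite-sum optimization are the endpoints of one curve. For smooth convex components with $\kappa\ge n$, the best failure probability with $T$ queries is $\exp(-\Theta(T^3/T_{\rm det}^2))$, for $T$ between suitable constant multiples of $T_{\rm rand}$ and $T_{\rm det}$. Under average smoothness it is $\exp(-\Theta(T^5/T_{\rm det}^4))$. Appendix C extends the method to non-convex problems.

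We have not determined the exact order for type 1 convex problems with $\varepsilon>LB^2/(n\log^2n)$. There the first iteration of our method may cost an additional $O(n\log n)$ queries. Non-smooth components with proximal access also remain open.

## Appendix A. Proof of Lemma 2.3

We use a truncated oracle with a counter $\nu$, initially zero. On a query to component $i$, it first increments $\nu$ once if $\nu\le J$ and $i\in S_\nu$. It then answers for the function
$$g+\beta\sum_{j<\nu:\,i\in S_j}\psi_j.$$
Run the algorithm against this oracle, and let $\mathcal E$ be the event that $\nu\le J$ when it stops.

**Comparison with the true oracle.** Fix the algorithm's random seed and the sets $S_j$. While the counter is at most $\nu$, the run depends only on $u_1,\dots,u_\nu$. Let $x$ be a query point, a returned proximal point or the output, at a time when the updated counter is $\nu$. For $l>\nu$, the conditional mean of $\langle u_l,x\rangle^2$ is $\|x\|^2/d'$.

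By Markov's inequality, all these points are $\nu$-blind for their respective values of $\nu$, except with probability at most
$$\frac{4m(2T+1)}{\zeta^2d'}=o(1).$$

Suppose this holds and $\mathcal E$ occurs. After the counter update we have $i\notin S_\nu$, because consecutive sets are disjoint. The links with $j>\nu$ vanish, with their gradients, at the query point and at the returned proximal point. The value and gradient are therefore those of $f_i$. The proximal point satisfies the optimality condition for $f_i$, so it is correct too.

By induction, the true run and the truncated run coincide, and the output is $J$-blind. It remains to bound $\mathbb P(\mathcal E)$.

**Waiting times.** Extend the truncated run by dummy queries that cycle through $[n]$. For $0\le j\le J$, phase $j$ consists of the queries issued while the counter equals $j$. Call it *long* if its first $\lfloor n'/4\rfloor$ queries miss $S_j$. A long phase has more than $n'/4\ge n/12$ queries.

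Condition on the seed, all the vectors $u_l$, and $S_0,\dots,S_{j-1}$. The indices queried in phase $j$, up to the first hit, follow a fixed sequence, while $S_j$ is uniform. Since $k\le n'/2+1$, the phase is long with conditional probability at least
$$\prod_{a=0}^{k-1}\Big(1-\frac{\lfloor n'/4\rfloor}{n'-a}\Big)\ge2^{-k}.$$
All $J+1$ phases are thus long with probability at least $2^{-k(J+1)}$. This implies $\mathcal E$ when $T\le n(J+1)/12$.

For $k=1$, each phase is long with probability at least $3/4$. By Markov's inequality, at least half of the phases are long with probability at least $1/2$. This implies $\mathcal E$ when $T\le n(J+1)/24$. ∎

## Appendix B. Results about Sums of Clipped Random Vectors

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Suppose a Hilbert-space martingale $Z_t$ starts at zero, has increments of norm at most $a$, and has total conditional variance at most $\sigma^2$. Then
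$$\mathbb P\Big(\sup_t\|Z_t\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sigma^2+2az/3}\Big).$$
Write $[X]_\tau=X\min\{1,\tau/\|X\|\}$.

**Lemma B.1.** Let $X_1,X_2,\dots$ be adapted random vectors, let $k\ge1$, and put $\tau=\sigma/\sqrt k$. With probability at least $1-e^{-k}$, every $t$ with $\sum_{j\le t}\mathbb E_{j-1}\|X_j\|^2\le\sigma^2$ satisfies
$$\Big\|\sum_{j\le t}\big([X_j]_\tau-\mathbb E_{j-1}X_j\big)\Big\|\le5\sigma\sqrt k.$$

*Proof.* Stop before the predictable sum exceeds $\sigma^2$. Since $\|X-[X]_\tau\|\le\|X\|^2/\tau$, the total bias is at most $\sigma\sqrt k$. Apply Pinelis' inequality to the centered clipped vectors, with $a=2\tau$ and $z=4\sigma\sqrt k$. The exceptional probability is at most $2e^{-24k/11}\le e^{-k}$. ∎

**Proof of Lemma 2.4.** The procedure uses only $v$ and differences of component gradients. Adding the linear function $\langle v-\nabla\phi(x),\cdot\rangle$ to every component therefore reduces the claim to the case $v=\nabla\phi(x)$.

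Let $G=\|v\|$. If $G=0$, return $x$. Otherwise put $k'=k+1$, $C=30000$, and
$$N=\big\lceil Ck'(L/\lambda)^r\theta^{-4}\big\rceil,\qquad h=\frac{4G}{\theta\lambda N},\qquad\sigma=\frac{\theta G}{40\sqrt{k'}},\qquad\tau=\frac\sigma{\sqrt{k'}}.$$
These choices give $Lh\le4\theta^3G/(Ck')\le\tau$.

Start from $x_0=x$ and $v_0=v$, and take at most $N$ steps. If $\|v_t\|\le\theta G/2$, return $x_t$. Otherwise draw a uniform index $i$ and set
$$x_{t+1}=x_t-h\frac{v_t}{\|v_t\|},\qquad X_{t+1}=\nabla\phi_i(x_{t+1})-\nabla\phi_i(x_t),\qquad v_{t+1}=v_t+[X_{t+1}]_\tau.\tag{7}$$
If all $N$ steps are taken, return $x_N$.

Let $W=\sum_t\mathbb E_t\|X_{t+1}\|^2$, summed over the steps taken. We claim that $W\le\sigma^2$ with probability at least $1-e^{-k'}$.

For $r=2$, the claim holds surely, since
$$W\le NL^2h^2\le\frac{16\theta^2G^2}{Ck'}\le\sigma^2.$$

For $r=1$, we have $\|X_{t+1}\|\le Lh\le\tau$, so nothing is clipped. Cocoercivity of $\phi_i$ gives $\langle X_{t+1},v_t\rangle\le-\|v_t\|\|X_{t+1}\|^2/(Lh)$. Hence
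$$\|v_{t+1}\|^2\le\|v_t\|^2-\frac{\theta G}{2Lh}\|X_{t+1}\|^2,\qquad\text{and so}\qquad\sum_t\|X_{t+1}\|^2\le\frac{2GLh}\theta.$$
The variables $Y_t=\|X_t\|^2/(Lh)^2$ lie in $[0,1]$, so $\exp\sum_t(\frac12\mathbb E_{t-1}Y_t-Y_t)$ is a supermartingale. With probability at least $1-e^{-k'}$, it follows that
$$W\le\frac{4GLh}\theta+2k'(Lh)^2\le\frac{17\theta^2G^2}{Ck'}\le\sigma^2.$$
This proves the claim.

By Lemma B.1, with probability at least $1-2e^{-k'}\ge1-e^{-k}$, we have $\|v_t-\nabla\phi(x_t)\|\le\theta G/8$ throughout. On this event, a point returned by the stopping test has gradient norm at most $\theta G$. Also, each step lowers $\phi$ by at least
$$h\Big(\frac{\theta G}2-\frac{\theta G}8-\frac{Lh}2\Big)\ge\frac{h\theta G}4.$$
Taking all $N$ steps would lower $\phi$ by at least $G^2/\lambda$. This is impossible, since $\phi(x)-\min\phi\le G^2/(2\lambda)$. ∎

**Proof of Lemma 2.5.** We decrease the regularization geometrically, so that the costs form a convergent series. Let
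$$\eta_j=2^j\lambda,\qquad\phi^{(j)}=f+\frac{\eta_j}2\|\cdot-y\|^2,\qquad I=\lceil\log_2(L/\lambda)\rceil.$$
Assume $R\ge R_\lambda(y,w)$. For $j=I,\dots,0$ we construct points satisfying
$$\|\nabla\phi^{(j)}(x^{(j)})\|\le2\eta_jR.\tag{8}$$
The point $x^{(I)}=y$ qualifies, because $\|\nabla f(y)\|\le\|\nabla f(p)\|+LR\le(\lambda+L)R$.

Suppose (8) holds for some $j\ge1$. Increasing the regularization moves the minimizer no farther from $y$, so the minimizer of $\phi^{(j)}$ is within $R$ of $y$. Consequently,
$$\|x^{(j)}-y\|\le3R,\qquad\|\nabla f(x^{(j)})\|\le5\eta_jR,\qquad\|\nabla\phi^{(j-1)}(x^{(j)})\|\le7\eta_{j-1}R.$$
By (2), $V(x^{(j)},p)\le L^r(4R)^r(6\eta_jR)^{2-r}$. Together with the assumed bound on $V(w,p)$, this gives
$$\sqrt{V(x^{(j)},w)}\le\sigma_j:=6(L/\eta_j)^{r/2}\eta_jR.$$

Put $k_j=k+j+1$, and draw $N_j=\lceil3600k_j(L/\eta_j)^r\rceil$ uniform indices. Average the differences $\nabla f_i(x^{(j)})-\nabla f_i(w)$, clipped as in Lemma B.1 with parameters $\sigma_j\sqrt{N_j}$ and $k_j$. Add $\nabla f(w)+\eta_{j-1}(x^{(j)}-y)$, and call the result $v$. With probability at least $1-e^{-k_j}$,
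$$\|v-\nabla\phi^{(j-1)}(x^{(j)})\|\le5\sigma_j\sqrt{k_j/N_j}\le\eta_{j-1}R.$$
In that case $\|v\|\le8\eta_{j-1}R$.

Apply Lemma 2.4 to $\phi^{(j-1)}$, $x^{(j)}$ and $v$, with $\theta=1/8$ and confidence parameter $k_j$. With probability at least $1-e^{-k_j}$, its output $x^{(j-1)}$ satisfies (8). Finally, return $x^{(0)}$.

The total failure probability is at most $\sum_{j\ge1}2e^{-k_j}\le e^{-k}$. Each $\phi^{(j-1)}$ has type $r$ with constant at most $2L$. The number of queries is therefore
$$O\Big(\sum_{j\ge1}(k+j+1)2^{-jr}(L/\lambda)^r\Big)=O\big(k(L/\lambda)^r\big),$$
whether or not the assumption on $R$ holds. ∎

## Appendix C. Non-convex Case

Here the components are $L$-average smooth and $f(0)-\inf f\le\Delta$. The oracle returns values and gradients, and success means $\|\nabla f(\hat x)\|\le\varepsilon$. Put
$$Q=L\Delta/\varepsilon^2,\qquad M(k)=1+Q\sqrt{k/n}.$$

**Theorem C.1.** There is an absolute constant $C$ such that, for $Q\ge C\sqrt n$ and $0\le\delta\le1/4$,
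$$T(\delta)=\Theta\big(nM(k_\delta)\big)=\Theta\Big(\min\big\{nQ,\ \sqrt nQ+(nQ)^{2/3}s^{1/3}\big\}\Big).$$

*Proof.* The second equality is the computation in Corollary 3.5.

**Upper bound.** An attempt starts with an exact gradient and runs (7) on $f$ for at most $n$ steps, stopping if $\|v_t\|\le\varepsilon/2$. Use
$$k'=k+3,\qquad\sigma=\frac{\varepsilon}{40\sqrt{k'}},\qquad\tau=\frac\sigma{\sqrt{k'}},\qquad h=\frac\sigma{L\sqrt n}.$$
The total conditional second moment is at most $nL^2h^2=\sigma^2$. By Lemma B.1, the gradient error stays at most $\varepsilon/8$ with probability at least $1-e^{-k'}$.

On this event the attempt either finds an $\varepsilon$-stationary point or lowers $f$ by at least
$$\frac{nh\varepsilon}4=\frac{\varepsilon^2\sqrt{n/k'}}{160L}.$$
Check both outcomes with $O(n)$ queries, and discard the attempt if neither holds. There are at most $O(M(k))+U$ attempts, so Lemma 2.6 applies. Use $k=k_\delta$ if $k_\delta<n$, and gradient descent otherwise.

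**Lower bound.** We adapt the chain of Carmon et al. (2020) to (3). Let $\Psi$ be a nondecreasing $C^2$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Let $\Lambda(t)=\pi+2\arctan t$ and $t_j=\langle u_j,x\rangle$. For $0\le j<m$, set
$$\psi_j(x)=-\Psi\big(t_j-\zeta\omega(x)\big)\Lambda(t_{j+1})+\tfrac12\big(-t_{j+1}-\zeta\omega(x)\big)_+^2,$$
with the factor $\Psi$ replaced by $1$ when $j=0$. Put $\psi_m=0$, $c=\beta k/n$ and $g(x)=\frac c2(\|x\|-R)_+^2$, where $R$ is chosen below. The conditions of Section 2.1 hold.

Up to $O(\zeta)$, the Hessian of $\psi_j$ has bounded norm and acts only on the span of $u_j$ and $u_{j+1}$. As in Proposition 4.2, the components are $C_0\beta\sqrt{k/n}$-average smooth for small $\zeta$, with an absolute constant $C_0\ge1$. We therefore choose $c=L\sqrt{k/n}/C_0$. Also $f(0)-\inf f\le2\pi cm$.

We claim that every $(m-1)$-blind point has $\|\nabla f(x)\|\ge c/2$. The product terms have total gradient norm at most $C_1m$, for an absolute constant $C_1$. Take $R=4(C_1m+1)$. The squared terms have nonnegative radial derivative. Hence the radial derivative of $f/c$ is at least $1$ whenever $\|x\|\ge R+C_1m+1$.

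For smaller $\|x\|$ we have $\zeta\omega(x)=O(\zeta)$, and blindness gives $t_m<1$. Let $j\ge0$ be the least index with $t_{j+1}<1$. The factor $\Psi$ in $\psi_j$ then equals $1$. Up to $O(\zeta)$, the next link contributes a nonpositive derivative along $u_{j+1}$. Thus
$$\frac1c\langle\nabla f(x),u_{j+1}\rangle\le-\Lambda'(t_{j+1})-(-t_{j+1})_++\frac14+O(\zeta)\le-\frac12,$$
because $\Lambda'(t)+(-t)_+\ge1$ for $t<1$. This proves the claim.

Replace each $f_i$ by $\alpha^2f_i(\cdot/\alpha)$ with $\alpha=3\varepsilon/c$, and choose $m=\lfloor c\Delta/(18\pi\varepsilon^2)\rfloor$. The initial gap is at most $\Delta$, and every $(m-1)$-blind output is a failure. For a large enough constant $C$, we have $1\le m\le M(k)$ and $m=\Omega(M(k))$.

Apply Lemma 2.3 with $J=m-1$. An algorithm with at most $nm/12$ queries fails on some instance with probability greater than $e^{-kM(k)}$. For $k=1$, an algorithm with at most $nm/24$ queries fails with probability greater than $1/4$. Choosing $k$ as at the end of Section 4.1 completes the proof. ∎
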